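# Stereo PnP Without a Noise Model: Provably Consistent and Efficient Pose Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a perspective-n-point (PnP) estimator for stereo visual odometry that is $\sqrt n$-consistent without knowing or estimating any noise covariance. All three images may be noisy, and each feature may have its own unknown error distribution in each image. The errors need only be independent, with mean zero and bounded variance. The estimator solves seven equations in a tensor of 27 averages. We prove that these equations determine the pose for every rig, every motion and almost every scene, and we give a finite-sample error bound. Where their Jacobian loses rank, no estimator beats the rate $n^{-1/4}$ in the worst case. Under regularity conditions, one linear-time refinement attains the local asymptotic minimax bound. On opaque surfaces, it matches bundle adjustment with known covariances to leading order in the noise level.

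## I. Introduction

Stereo visual odometry (VO) recovers the motion of a calibrated camera pair from its images. A typical tracking step triangulates $n$ features in a keyframe (KF) and then locates the current frame (CF) by PnP. Because the triangulated points are noisy, least squares generally retains a bias as $n$ grows.

Zeng et al. [1, Theorem 1] subtract this bias and obtain a $\sqrt n$-consistent pose. They assume isotropic Gaussian KF errors with a common variance and treat the CF points as exact. Their proof takes the triangulation errors to have mean zero and the covariance given by first-order propagation. As they note, that propagation is accurate only for small noise. The zero mean is also approximate, since depth is nonlinear in disparity. Moreover, real matching errors vary in size and direction with the local texture.

This paper removes the noise model. A function that is affine in each image point separately is unbiased under any independent zero-mean errors. A calibrated rig supplies seven such constraints on the six pose parameters, and we show that they suffice. There are three contributions.

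- **Consistency.** We prove $\sqrt n$-consistency and a finite-sample bound under arbitrary feature-dependent noise in all three images, without linearization (Theorem 1).
- **Necessity.** The rank condition behind this result cannot be avoided. No such result holds if the stereo pair is replaced by a 3D point with unknown zero-mean error (Theorem 2).
- **Efficiency.** We determine all estimating functions that stay unbiased for every noise law, and construct a linear-time estimator that attains the resulting information bound (Theorem 3).

**Notations.** A superscript $o$ marks a true value. We write $u^h=[u^\top,1]^\top$ and $u^\wedge v=u\times v$. A pose $\theta=(R,t)$ is measured in the norm of $\mathbb R^{12}$. For $v=(\omega,s)\in\mathbb R^6$, put $\theta\oplus v=(e^{\omega^\wedge}R,\ e^{\omega^\wedge}t+s)$. The coordinates $v(\theta)$ are defined by $\theta=\theta^o\oplus v(\theta)$ with $\|\omega\|\le\pi$. *Bi-affine* and *tri-affine* mean affine in each of two or three image points separately.

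## II. Related work

One family of methods corrects the bias through a noise model. It includes adjusted least squares for the fundamental matrix [2] and bias-eliminated solvers for PnP [3], points and lines [4], two-view motion [5] and differential pose [6]. The last three also establish asymptotic efficiency in their models. Heteroscedastic methods [7], [8] let the covariance vary between features but require it up to scale. Okatani and Deguchi [9] study semiparametric optimality with the true points as nuisance parameters. We know of no earlier consistency theorem for pose in which every image has unrestricted, feature-dependent noise.

A second family cancels noise through independent measurements. This idea underlies instrumental variables [10] and three-view moment methods [11]. We also use optimally weighted moments [12], growing sets of instruments [13], and the link between estimating functions and nuisance scores [14].

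On the geometric side, epipolar and trilinear constraints are classical [15], and Lemma 2 below is a low-degree instance of the description of the multiview ideal in [16]. Bhattacharjee et al. [17] use a dimension count to identify pose from moments without correspondences. Our question is different: whether the trilinear constraints still determine the pose after each has been averaged into one number.

## III. System overview

We keep the tracking arrangement of [1]. The front end matches features among the two KF images and the left CF image. The back end averages them into a $3\times3\times3$ tensor and solves for an initial pose. It then refines the pose, using each image to weight the epipolar residual of the other two. No 3D point is computed.

## IV. Front end

The front end returns normalized points $x_i,y_i,z_i\in\mathbb R^2$ in the right KF, left KF and left CF images. The rig $(R_0,t_0)$ is known, with $t_0\ne0$. The *baseline* is the line through the KF centres $0$ and $t_0$. We search over $\Theta=\{(R,t)\in SE(3):\|t\|\le B\}$, where $\|t^o\|<B$.

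For a point $p$ in the left KF frame, write $q=q(p)=R^op+t^o$. Its noise-free images satisfy
$$R_0x^{oh}=\frac{p-t_0}{d_x},\qquad y^{oh}=\frac p{d_y},\qquad z^{oh}=\frac q{d_z},\tag{1}$$
where the depths $d_x,d_y,d_z$ are affine in $p$. Let $\mathcal V$ be the open convex set on which all three are positive.

**Assumption 1.** The points $p_i\in\mathcal V$ are deterministic, with $\|x_i^{oh}\|,\|y_i^{oh}\|,\|z_i^{oh}\|\le B$. The $3n$ errors $x_i-x_i^o$, $y_i-y_i^o$, $z_i-z_i^o$ are independent. Each has mean zero and expected squared norm at most $\sigma^2$.

The bound $\sigma$ is unknown and need not be small. The pixel-noise model of [1] is a special case.

## V. Back end

### A. Triangulation-free constraints

Put $a=R_0x^h$. We label each epipolar residual by the image it omits:
$$e_x=z^{h\top}(t\times Ry^h),\qquad e_y=z^{h\top}\big((Rt_0+t)\times Ra\big),\qquad e_z=t_0^\top(y^h\times a).$$
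Let $b_1,b_2$ be an orthonormal basis of $t_0^\perp$. Define $g=(g_1,g_2,g_3)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$ by
$$g_j=z^h\times\Big(b_j^\top(t_0\times a)\,Ry^h+b_j^\top(y^h\times a)\,t\Big)\quad(j=1,2),\qquad g_3=(t_0^\top a)\,e_x .$$
Every entry is tri-affine. Hence $g=A(\theta)(x^h\otimes y^h\otimes z^h)$ for a known $7\times27$ matrix $A(\theta)$ that is polynomial in $\theta$.

Let $\ell_j=b_j^\top(t_0\times p)$ for $j=1,2$, and let $\ell_3=t_0^\top(p-t_0)$. These form a basis of the affine functions vanishing at $t_0$. The first two span those vanishing on the baseline. With $w=Rp+t$, substituting (1) gives
$$d_xd_yd_z\;g=\big(\ell_1\,q\times w,\ \ \ell_2\,q\times w,\ \ -\ell_3\,t^\top(q\times w)\big).\tag{2}$$
In particular, $g$ vanishes on noise-free data at $\theta^o$.

### B. Bias-eliminated PnP

Let $\tau(p)=x^{oh}\otimes y^{oh}\otimes z^{oh}$ and $T_n=\frac1n\sum_i\tau(p_i)$. The estimator is
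$$\hat T=\frac1n\sum_{i=1}^n x_i^h\otimes y_i^h\otimes z_i^h,\qquad \hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta}\|A(\theta)\hat T\|.\tag{3}$$
Let $L$ be the linear span of $\tau(\mathcal V)$. The last entry of $\tau$ is $1$, so the affine hull $L_1$ of $\tau(\mathcal V)$ consists of the elements of $L$ with last entry $1$. For $T\in L$ define
$$\gamma(T)=\inf_{\theta\in\Theta\setminus\{\theta^o\}}\frac{\|A(\theta)T\|}{\|\theta-\theta^o\|},\qquad J(T)=\frac{\partial}{\partial v}A(\theta^o\oplus v)T\Big|_{v=0}.$$
By compactness, $\gamma(T)>0$ exactly when $J(T)$ has rank 6 and $\theta^o$ is the only root of $A(\theta)T=0$ in $\Theta$. This condition does not involve the noise.

**Definition 1.** We call $\hat\theta$ *$\sqrt n$-consistent* if $\sqrt n\,\|\hat\theta-\theta^o\|$ is bounded in probability.

**Theorem 1.** *Let Assumption 1 hold, for any rig and any true pose.*

*(a) With $K=\max_\Theta\|A(\theta)\|$, for every $n$,*
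$$\mathbb E\|\hat\theta-\theta^o\|^2\le\frac{4K^2}{\gamma(T_n)^2}\cdot\frac{(B^2+\sigma^2)^3-B^6}{n}.$$
*If $T_n\to T$ and $\gamma(T)>0$, then $\hat\theta$ is $\sqrt n$-consistent.*

*(b) There is a polynomial $\Phi$, depending only on the rig and $\theta^o$ and not identically zero on $L_1$, such that $\gamma(T)>0$ whenever $T\in L_1$ and $\Phi(T)\ne0$. For each $n\ge19$, almost every $(p_1,\dots,p_n)\in\mathcal V^n$ has $\Phi(T_n)\neq0$.*

*Proof.* (a) Independence gives $\mathbb E\hat T=T_n$. Since $\|x^h\otimes y^h\otimes z^h\|=\|x^h\|\|y^h\|\|z^h\|$, it also gives
$$\mathbb E\|\hat T-T_n\|^2\le\big((B^2+\sigma^2)^3-B^6\big)/n.$$
By (3) and $A(\theta^o)T_n=0$,
$$\gamma(T_n)\|\hat\theta-\theta^o\|\le\|A(\hat\theta)T_n\|\le\|A(\theta^o)\hat T\|+K\|\hat T-T_n\|\le2K\|\hat T-T_n\|.\tag{4}$$
This proves the bound. The map $A$ is Lipschitz and $A(\theta^o)$ vanishes on $L$, so $\gamma$ is Lipschitz on $L$. Consistency follows.

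(b) We use the following case of the Hilbert–Burch theorem, which we prove directly.

**Lemma 1.** *Let $w=Qq+s$, where $[Q-\kappa I,\ s]$ has rank at least 2 for every real $\kappa$. If an affine map $\ell:\mathbb R^3\to\mathbb R^3$ satisfies $\ell^\top(q\times w)\equiv0$, then $\ell=\alpha q+\beta w$ for constants $\alpha,\beta$.*

*Proof of Lemma 1.* Homogenize, so that $q,w,\ell$ are linear on $\mathbb R^4$. Suppose $q\times w$ vanishes on a hyperplane. Two entries of $q$, say $q_1,q_2$, are independent there. The identities $q_1w_j=q_jw_1$ then give $w=\kappa q$ on the hyperplane, contrary to the rank hypothesis.

Thus $q\times w$ is nonzero and its entries have no common linear factor. They have no common quadratic factor either, since a fixed nonzero vector would then be orthogonal to every $q$.

As $\det[\ell,q,w]=0$, we have $\ell=\alpha q+\beta w$ with rational $\alpha,\beta$ that are homogeneous of degree zero. Now $q\times\ell=\beta\,q\times w$, so the reduced denominator of $\beta$ divides every entry of $q\times w$. Hence $\beta$ is constant, and likewise $\alpha$. ∎

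Let $r(\theta)$ be the rank of $A(\theta)$ on $L$. It equals the dimension of the span of the seven polynomials in (2). We use three facts about semialgebraic sets [18, §§2.8, 9.3]:

- A family with base dimension $b$ and fibre dimensions at most $f$ has dimension at most $b+f$.
- Projection does not raise dimension.
- A subset of $L$ of lower dimension lies in the zero set of a nonzero polynomial on $L$.

So if $r>\dim\mathcal S$ throughout a semialgebraic set $\mathcal S$ of poses, the tensors in $L$ that have a root in $\mathcal S$ form a set of dimension less than $\dim L$. We cover all wrong poses by finitely many such sets. Write $w=Qq+s$ with $Q=RR^{o\top}$.

*Poses to which Lemma 1 does not apply.* Here $w=\kappa q+\lambda k$ for a nonzero affine function $\lambda$ and a constant vector $k\ne0$. The rotation $Q$ has a repeated real eigenvalue. Thus either $Q=I$, or $Q$ is a half-turn about $k$. In both cases $s$ is parallel to $k$, so these poses form a set of dimension 3.

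We have $q\times w=\lambda\,q\times k$. The entries of $q\times k$ span the affine functions vanishing on the line $\{p:q\times k=0\}$. A relation $\ell_1f_1+\ell_2f_2=0$ with affine $f_j$ forces $(f_1,f_2)$ to be a multiple of $(\ell_2,-\ell_1)$. Hence $r\ge4$ unless that line is the baseline. If it is, then $r\ge3$ and the direction of $k$ is fixed, which leaves a set of dimension 1.

*Poses to which Lemma 1 applies.* A relation among the first six polynomials is an element of $\operatorname{span}(q,w)$ that vanishes on the baseline. Since $q$ does not vanish identically there, $r\ge5$. This handles the set
$$\mathcal S_1=\{\theta:\ Rt_0+t\in\mathbb R\,q(t_0)\ \text{ or }\ t\in\mathbb R\,t^o\},$$
whose dimension is at most 4.

Outside $\mathcal S_1$ we have $t\ne0$, so a nontrivial relation among all seven polynomials would give
$$0\ne\ell_1u_1+\ell_2u_2+u_3\ell_3t=\alpha q+\beta w,\qquad u_1,u_2\in\mathbb R^3,\ u_3\in\mathbb R .$$
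Evaluate at $p=t_0$. If $\beta\ne0$, then $w(t_0)\in\mathbb R\,q(t_0)$. If $\beta=0$, then $q(t_0)=0$, so $t^o\ne0$, and evaluation at $p=0$ gives $t\in\mathbb R\,t^o$. Both are excluded. Hence $r=7>6$ outside $\mathcal S_1$.

*The Jacobian.* Apply the same count to $J(T)v=0$, with $v=(\omega,s)$ on the five-dimensional unit sphere. The first six rows correspond to (2) with $w=\omega\times q+s$. The directions with $\omega=0$ form a set of dimension 2, and the argument of the first case gives rank at least 3 there.

If $\omega\ne0$, Lemma 1 applies and the rank is at least 5. A nonzero map $\alpha q+\beta w$ can vanish on the baseline only if $\alpha I+\beta\omega^\wedge$ is singular, which forces $\alpha=0$. Then $v$ is one of the two unit infinitesimal rotations about the baseline. All other directions have rank $6>5$.

Therefore the tensors with $\gamma(T)=0$ lie in a semialgebraic cone of dimension less than $\dim L$. A nonzero homogeneous polynomial $\Phi$ vanishes on this cone, and by homogeneity $\Phi$ is nonzero on $L_1$.

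Finally, the entries of $d_xd_yd_z\tau$ are polynomials of degree at most 3, so $\dim L_1\le19$. As $\mathcal V$ is connected, the images of the derivatives $D\tau(p)$ span the directions of $L_1$. For $n\ge19$, the map $(p_i)\mapsto T_n$ is therefore a submersion somewhere. So $\Phi(T_n)$ is a nonzero analytic function on $\mathcal V^n$, and its zero set is null. ∎

The rate is attainable in $O(n)$ operations without solving (3) exactly. By the argument of (4), the best point of a grid of $O(n)$ poses has error $O_p(n^{-1/6})$. Since $J$ has full rank, a Gauss–Newton step turns a small error $\delta$ into $O(\delta^2+\|\hat T-T_n\|)$. Two steps therefore suffice.

Our geometric condition differs from that of [1]. The proof there needs the normalized noise-free Gram matrix to have an invertible limit. For a limiting scene distribution $\mu$, this implies:

**(N)** The only affine maps $w$ with $q\times w=0$ on the support of $\mu$ are the multiples of $q$.

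When the CF is exact, as in [1], condition (N) is essentially enough for us too.

**Corollary 1.** *Let Assumption 1 hold with $z_i=z_i^o$. Suppose the points stay in a compact subset of $\mathcal V$ and their empirical distribution tends to a $\mu$ satisfying (N). Suppose also that the three centres span a plane of $\mu$-measure zero. Append to $g$ the products of $g_1,g_2$ with the monomials of degree at most 3 in $z$. Then the pose minimizing the norm of the enlarged average is $\sqrt n$-consistent.*

*Proof.* The new averages are unbiased with variance $O(1/n)$. By the proof of Theorem 1(a), it suffices to exclude wrong roots and null directions in the limit.

Write $\ell_j=\alpha_j+d_z\beta_j(z)$ with $\alpha_j$ constant and $\beta_j$ affine. Put $\Delta(z)=\alpha_1\beta_2-\alpha_2\beta_1$. Then
$$\Delta=\ell_1\beta_2-\ell_2\beta_1,\qquad d_z\Delta=\alpha_1\ell_2-\alpha_2\ell_1 .$$
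The second expression vanishes exactly on the plane of the centres. For any affine $w=d_zQz^h+s$, these identities give $\Delta^2\,z^h\times w=\ell_1\phi_1(z)+\ell_2\phi_2(z)$ with $\deg\phi_j\le3$. Hence, by (2),
$$\phi_1^\top g_1+\phi_2^\top g_2=\Delta^2\|z^h\times w\|^2/(d_xd_y).$$
If this has zero $\mu$-integral, (N) gives $w=\kappa q$. For a pose this means $\theta=\theta^o$, and for a tangent direction it means $v=0$. ∎

### C. Necessity of the geometric condition

For the optimality results we sample features at random.

**Assumption 2.** The features are i.i.d. Each has a latent variable $\xi$ that includes its point $p\sim\mu$. Given $\xi$, its three errors are independent, with mean zero and uniformly bounded variance. The support of $\mu$ is a compact subset of $\mathcal V$ on which no nonzero polynomial of degree at most 3 vanishes. The three camera centres are distinct.

Now let $T=\int\tau\,d\mu$. Inequality (4) holds with $T$ in place of $T_n$, so $\hat\theta$ is again $\sqrt n$-consistent if $\gamma(T)>0$. We first check that no tri-affine constraint has been missed.

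**Lemma 2.** *Let the centres be distinct, and evaluate all residuals at $\theta^o$. A bi-affine function of two images that vanishes on the images of $\mathcal V$ is a multiple of their epipolar residual. A tri-affine function that does so is a linear combination of the entries of $g$ and $z^he_z$.*

*Proof.* After multiplication by two depths, a bi-affine function becomes $(p-c)^\top M(p-c')$, where $c,c'$ are the two centres. It vanishes identically only if $M$ is skew and $M(c-c')=0$. Such matrices form a one-dimensional space.

Write a tri-affine function as $z^{h\top}F(x,y)$, and put $\beta(p)=d_xd_yF(x^o,y^o)$. This vector has degree at most 2, vanishes at $0$ and $t_0$, and satisfies $q^\top\beta\equiv0$. Let $\beta_j$ be its part of degree $j$ in $q$. Differentiating $q^\top\beta_j=0$ gives $(j+1)\beta_j=(\operatorname{curl}\beta_j)\times q$. Thus $\beta=\ell\times q$ with $\ell$ affine.

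Since $\beta(t_0)=0$ and $q(t_0)\ne0$, we can subtract a multiple of $q$ to make $\ell(t_0)=0$. Then $\ell=\sum_j\ell_ju_j$ with $u_j\in\mathbb R^3$, and $\beta(0)=0$ forces $u_3\in\mathbb Rt^o$. These are exactly the vectors $\beta$ produced by combinations of the entries of $g$. After subtracting that combination, apply the first statement to each entry of $F$. ∎

**Theorem 2.** *Let the scene and the centres be as in Assumption 2.*

*(a) If another pose and compactly supported visible scene have the same tensor $T$, then some bounded zero-mean noise makes the two data distributions identical.*

*(b) If $J(T)$ has rank below 6, there are bounded zero-mean noise laws, a constant $c>0$ and alternatives $(\theta_n,\mu_n)\to(\theta^o,\mu)$ with the following property. For large $n$, every estimator has error at least $cn^{-1/4}$ with probability at least $1/4$, under either $(\theta^o,\mu)$ or $(\theta_n,\mu_n)$.*

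*(c) Suppose $(x,y)$ is replaced by a measurement of $p$ with unknown zero-mean error, conditionally independent of $z$. Then the conclusion of (b) holds for every such scene.*

*Proof.* Choose a triangle containing all noise-free image points in its interior. Replace each image point independently by a vertex, with probabilities equal to its barycentric coordinates. The errors are bounded and have mean zero. A feature now takes 27 values, whose probabilities are positive and are fixed linear functions of $T$. This proves (a).

For (b), take $v\neq0$ with $J(T)v=0$, and let $\theta_\rho=\theta^o\oplus\rho v$. Let $T(\theta,\mu)$ be the tensor generated by $\theta$ and $\mu$, and let $\dot T$ be the derivative of $T(\theta_\rho,\mu)$ at $\rho=0$. Differentiating $A(\theta_\rho)T(\theta_\rho,\mu)=0$ gives $A(\theta^o)\dot T=0$. The forms $z^he_z$ also annihilate $\dot T$, so $\dot T\in L$ by Lemma 2.

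No cubic vanishes on the scene, so the integrals $\int u\tau\,d\mu$ with $u$ bounded fill $L$. Choose $u$ with $\int u\tau\,d\mu=\dot T$. The last entry gives $\int u\,d\mu=0$. Hence $\mu_\rho=(1-\rho u)\mu$ is a probability distribution for small $\rho$, and
$$T(\theta_\rho,\mu_\rho)=T+O(\rho^2).$$
The Kullback–Leibler divergence between the two samples is thus $O(n\rho^4)$. Take $\rho$ to be a small multiple of $n^{-1/4}$. By Pinsker's inequality, the total variation distance is at most $1/2$. No estimate is within less than half the separation of both poses, which proves (b).

For (c), use a tetrahedron for the error in $p$. The data distribution is then determined by $\int p^h\otimes z^{oh}d\mu\in\mathbb R^{12}$. The entries of $p^h\otimes q$ span the nine-dimensional space of quadratics vanishing at the CF centre. So the integrals $\int u\,p^h\otimes z^{oh}d\mu$ fill a subspace of codimension 3. Some nonzero $v\in\mathbb R^6$ has its derivative $\dot T$ in this subspace, and the proof of (b) applies. ∎

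### D. Weighted epipolar refinement

At the true pose, $e_x$ has mean zero and is independent of $x$ given $\xi$. Any function of $x$ can therefore serve as its weight. The same holds for the other images, so
$$\psi=u^\top g+\phi_x(x)\,e_x+\phi_y(y)\,e_y+\phi_z(z)\,e_z\tag{5}$$
has mean zero at $\theta^o$, for all $u\in\mathbb R^7$ and all bounded $\phi_x,\phi_y,\phi_z$. Define the information $\mathcal I$ by
$$v^\top\mathcal Iv=\sup_\psi\Big\{2\,\tfrac{d}{d\rho}\mathbb E\,\psi(\theta^o\oplus\rho v)\big|_{\rho=0}-\mathbb E\,\psi(\theta^o)^2\Big\},\tag{6}$$
where $\psi$ ranges over (5).

Tile $[-2^N,2^N)^2$ by $m$ squares $D$ of side $2^{-N}$, where $N\to\infty$ and $m=O(\log n)$. Let $G$ stack $g$ and all the functions $1_D(x)e_x$, $1_D(y)e_y$ and $1_D(z)e_z$. At $\hat\theta$, compute the sample means $\bar G$, $\hat J$ and $\hat\Omega$ of $G$, its pose Jacobian and $GG^\top$. Set
$$\hat W=(\hat\Omega+m^{-2}I)^{-1},\qquad \hat\theta^{\rm W}=\hat\theta\oplus\big(-(\hat J^\top\hat W\hat J)^{-1}\hat J^\top\hat W\bar G\big),\tag{7}$$
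making no update if the inverse does not exist. Each feature has at most ten nonzero entries in $G$, so the cost is $O(n+m^3)=O(n)$. Any $\sqrt n$-consistent initial pose may replace $\hat\theta$.

**Assumption 3.** Given $\xi$, the image points have densities $f^x_\xi,f^y_\xi,f^z_\xi$. Uniformly in $\xi$, these have bounded fourth moments and are bounded away from zero on each compact set.

For example, the errors may be Gaussian with unknown covariances ranging over a compact set of positive definite matrices. By a *loss* we mean a bounded continuous $\Lambda\ge0$ with convex symmetric sublevel sets.

**Theorem 3.** *Let Assumptions 2 and 3 hold, with $\gamma(T)>0$. Then (6) defines a positive definite matrix, and:*

*(a) $\sqrt n\,v(\hat\theta^{\rm W})$ converges in distribution to $Z\sim\mathcal N(0,\mathcal I^{-1})$.*

*(b) For every estimator sequence $\tilde\theta$, loss $\Lambda$ and $\varepsilon>0$, there are finitely many sequences of models, with poses $\theta_n$, such that*
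$$\liminf_n\ \max\ \mathbb E\,\Lambda\big(\sqrt n\,[v(\tilde\theta)-v(\theta_n)]\big)\ge\mathbb E\Lambda(Z)-\varepsilon ,$$
*where the maximum is over these models. They satisfy Assumptions 2 and 3, and their single-feature laws are within Hellinger distance $O(n^{-1/2})$ of the given law. Along each sequence, $\sqrt n\,[v(\hat\theta^{\rm W})-v(\theta_n)]$ still converges to $Z$.*

*Proof.* Let $f$ be the density of one feature. Let $\mathcal U$ be the closure in $L^2(f)$ of the functions (5) at $\theta^o$.

*Step 1: changing the pose.* Put $\chi(z)=\frac4\pi z\,1\{\|z\|\le1\}$, so that $\int\chi=0$ and $\int z\chi^\top=I$. Let $z^o_v(p)$ be the CF projection under $\theta^o\oplus v$. For small $v$, replacing $f_\xi^z$ by
$$f^z_\xi+\chi^\top\big(z_v^o(p)-z^o_0(p)\big)$$
gives an admissible model with that pose. Its score $S$ at $v=0$ is bounded. Each function (5), evaluated at that pose, has mean zero in this model. Differentiating gives
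$$\mathbb E\,\partial_v\psi=-\mathbb E[\psi S^\top].\tag{8}$$
Hence $\mathcal I=\mathbb E[\tilde S\tilde S^\top]$, where $\tilde S$ is the projection of $S$ onto $\mathcal U$. If $\tilde S^\top v=0$, then (8) gives $J(T)v=0$, so $v=0$. Thus $\mathcal I$ is positive definite.

*Step 2: changing the noise.* Let $\mathcal A$ be the set of bounded, compactly supported functions $\alpha$ on $\mathbb R^2$ with $\int\alpha(x)x^hdx=0$. Choose a set of images $E\subseteq\{x,y,z\}$, functions $\alpha^j\in\mathcal A$ for $j\in E$, and a bounded function $u(\xi)$. If $E$ is empty, require $\mathbb Eu=0$. For small $\eta$, we may add
$$\eta\;\mathbb E_\xi\Big[u(\xi)\prod_{j\in E}\alpha^j\prod_{j\notin E}f^j_\xi\Big]\tag{9}$$
to $f$ without changing the pose or leaving the model.

For empty $E$, this just reweights $\xi$. Otherwise, fix a small $\delta>0$ and adjoin signs $(\varsigma_j)_{j\in E}$ to $\xi$, with probabilities $2^{-|E|}(1+\eta\delta^{-|E|}u\prod_j\varsigma_j)$. Then use the densities $f^j_\xi+\delta\varsigma_j\alpha^j$ for $j\in E$. Their means are unchanged, and averaging over the signs adds exactly (9).

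This construction can be applied after Step 1, and finitely many perturbations can be combined by mixing the corresponding models. The resulting density, divided by $f$, is smooth in the parameters with uniformly bounded derivatives near zero. The family is therefore differentiable in quadratic mean. Call the coefficient of $\eta$ in (9), divided by $f$, a *nuisance score*.

**Lemma 3.** *A mean-zero $\psi\in L^2(f)$ is orthogonal to all nuisance scores if and only if $\psi\in\mathcal U$.*

*Proof of Lemma 3.* The functions (5) keep mean zero under (9), which gives one direction. Conversely, $\psi$ is locally square integrable, and orthogonality says that for each choice of $E$ and the $\alpha^j$,
$$\int\psi\prod_{j\in E}\alpha^j\prod_{j\notin E}f_\xi^j=0\quad\text{for almost every }\xi.\tag{10}$$
Let $P$ subtract from a function on $\mathbb R^2$ its least-squares affine fit on the unit disc. The adjoint of $P$ maps bounded compactly supported functions into $\mathcal A$. So a function annihilated by $\mathcal A$ is affine. Write $P_x,P_y,P_z$ for $P$ acting on each image.

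By (10) with $|E|=3$, the function $\iint\psi\,\alpha^x\alpha^y\,dx\,dy$ is affine in $z$. By (10) with $E=\{x,y\}$, it vanishes at the scene's projections. The scene is not planar, so the function is zero. The same holds for the other pairs of images.

It follows that $\int\psi\,\alpha^xdx$ is bi-affine in $(y,z)$. By (10) with $E=\{x\}$, it vanishes on the scene. It then vanishes on $\mathcal V$, since the scene lies on no quadric, and by Lemma 2 it is a multiple of $e_x$. As this holds for every $\alpha^x$, we get $P_x\psi=\phi_x(x)e_x$ for some $\phi_x$ with $P\phi_x=\phi_x$. Define $\phi_y,\phi_z$ likewise. The remainder
$$F=\psi-\phi_xe_x-\phi_ye_y-\phi_ze_z$$
is annihilated by $P_x$, $P_y$ and $P_z$, so it is tri-affine.

By Assumption 3, $P$ is bounded on $L^2(f^x_\xi)$ uniformly in $\xi$. Hence $\phi_xe_x=P_x\psi\in L^2(f)$. Also, $\mathbb E[e_x^2\mid\xi]$ is bounded above and away from zero. By conditional independence, $\mathbb E[\phi(x)^2e_x^2]$ is therefore comparable to $\mathbb E\phi(x)^2$ for every $\phi$. Thus $\phi_x$ is square integrable, and approximating it by dyadic step functions shows that $\phi_xe_x\in\mathcal U$. The same applies to $\phi_ye_y$, $\phi_ze_z$ and the entries of $z^he_z$.

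Finally, (10) with empty $E$ shows that $F$ vanishes on the scene. It then vanishes on $\mathcal V$, since the scene lies on no cubic. Lemma 2 gives $F\in\mathcal U$. ∎

*Step 3: the estimator.* At $\theta^o$, let $J_m=\mathbb E\,\partial_vG$, $\Omega=\mathbb EGG^\top$ and $W=(\Omega+m^{-2}I)^{-1}$. By (8), $\psi_m=-J_m^\top WG$ is the ridge regression of $\tilde S$ on $G$. So for each coordinate $j$ and every vector $b$,
$$\mathbb E(\tilde S_j-\psi_{m,j})^2\le\mathbb E(\tilde S_j-b^\top G)^2+m^{-2}\|b\|^2 .$$
The functions (5) with dyadic step weights are dense in $\mathcal U$. Each eventually equals $b^\top G$ with $\|b\|^2=O(m)$. Hence $\psi_m\to\tilde S$ in $L^2$, and $J_m^\top WJ_m=\mathbb E[\psi_mS^\top]\to\mathcal I$.

Uniformly in $m$, the vector $G$ and its first two pose derivatives are bounded by a constant times $\|x^h\|\|y^h\|\|z^h\|$, which has a finite fourth moment. Consequently $\hat J-J_m$, $\hat\Omega-\Omega$ and $\bar G(\theta^o)$ are $O_p(n^{-1/2})$, and
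$$\bar G(\hat\theta)=\bar G(\theta^o)+J_mv(\hat\theta)+O_p(n^{-1}).$$
Moreover, $\|W\|,\|\hat W\|\le m^2$ and $\hat W-W=O_p(m^4n^{-1/2})$. Since $m=O(\log n)$, substitution in (7) yields
$$\sqrt n\,v(\hat\theta^{\rm W})=\mathcal I^{-1}\frac1{\sqrt n}\sum_{i=1}^n\tilde S(x_i,y_i,z_i)+o_p(1).\tag{11}$$
The central limit theorem proves (a).

*Step 4: the lower bound.* We apply the local asymptotic minimax theorem [19, Theorem 8.11]. It concerns a parametric family that is differentiable in quadratic mean and has nonsingular information. For any estimator of a parameter block, it bounds from below the supremum, over finite sets of $n^{-1/2}$-perturbations, of the lower limit of the maximal risk. The bound is the risk of a centred Gaussian whose covariance is that block of the inverse information.

Use the families of Step 2 with linearly independent nuisance scores. The pose block of the inverse information is the inverse covariance of the residual of $S$ after projection onto those scores. By Lemma 3, this residual can be made arbitrarily close to $\tilde S$, which gives the inequality in (b).

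Lastly, $\tilde S$ is orthogonal to the nuisance scores and $\mathbb E[\tilde SS^\top]=\mathcal I$. So (11) and Le Cam's third lemma [19, Example 6.7] give the same centred limit along each perturbation. ∎

We now compare (7) with a method that is told the covariances. Write the errors as $\sigma$ times fixed errors, whose joint covariance given $\xi$ is a function $\Sigma(p)$ of the point. Let $e=(e_x,e_y,e_z)^\top$. At the noise-free data, let $\dot e$ be its pose Jacobian and $De$ its image Jacobian. Put
$$V=De\,\Sigma\,De^\top,\qquad \mathcal F=\int\dot e^\top V^{-1}\dot e\,d\mu .$$
Then $\sigma^{-2}\mathcal F$ is the per-feature Fisher information for the pose in Gaussian bundle adjustment with known covariances and unknown points [8].

**Corollary 2.** *In the setting of Theorem 3, suppose the centres span a plane of $\mu$-measure zero. Suppose also that each projection is injective on a set of full $\mu$-measure, as it is for an opaque surface visible in all three images. Then $\sigma^2\mathcal I\succeq\mathcal F-o(1)I$ as $\sigma\to0$.*

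*Proof.* Off the plane of the centres, the two epipolar lines through $z^o$ are distinct and $e_z$ has nonzero gradient. So $De$ has rank 3 and $V$ is invertible almost everywhere. The integrand of $\mathcal F$ is bounded, because $\dot e$ equals $-De$ times the pose Jacobian of the noise-free images.

Let $H$ be a $3\times6$ matrix whose rows are bounded continuous functions of $x$, $y$ and $z$, respectively. Insert $\psi=\sigma^{-2}v^\top H^\top e$ in (6). Since $e/\sigma$ converges in $L^2$ to its linearization,
$$\sigma^2\mathcal I\succeq\int\big(H^\top\dot e+\dot e^\top H-H^\top VH\big)\,d\mu-o(1)I .$$
By injectivity, these matrices $H$, evaluated at noise-free data, are dense in $L^2(\mu)$. Approximate $V^{-1}\dot e\,1\{\|V^{-1}\|\le M\}$ and let $M\to\infty$. The integral tends to $\mathcal F$. ∎

## VI. Conclusion

Consistent stereo PnP does not require a model of the matching noise. For almost every scene, 27 averages give the pose at rate $1/\sqrt n$ under any independent zero-mean errors of bounded variance. The underlying rank condition is necessary, and under Assumptions 2 and 3 one epipolar refinement makes the estimate asymptotically optimal.

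These results are theoretical, and we have not measured the conditioning $\gamma(T)$ on real sequences. Mismatches with nonzero mean and errors correlated between images lie outside the model.
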